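# An Area Law for the Dynamical Susceptibility of Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a forward-backward experiment, a datum is partly noised and then regenerated. The dynamical susceptibility $\chi$ is the variance, per token, of the number of tokens that change. It has been observed to peak where the class of the datum is lost, and this peak has been read as a sign of latent hierarchy. We ask how high it can be.

We consider sequences of $d$ discrete tokens, the exact backward process, and noise levels bounded away from the two ends of the diffusion, critical levels included. For Gaussian diffusion on one-hot encodings we prove $\chi=O(W^2)$, where $W$ is the description length of the latent variables on a path from the root of the hierarchy to a token. For masking diffusion the same bound holds up to a factor $L\log d$, with $L$ the depth. For the Random Hierarchy Model, with any realization of the rules, this gives $\chi=O(\log^2 d)$ and $\chi=O(\log^4 d)$, respectively. The susceptibility is also polylogarithmic for every fixed probabilistic context-free grammar in Chomsky normal form. None of these hierarchies can therefore produce a power-law divergence.

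In contrast, a hidden Markov chain with growing state space and vocabulary can have a peak of order $d$ under masking, and it shows that the exponent $2$ is optimal for masking. Finally, we solve a grammar for which the simplified noise used in mean-field theory gives $\chi\gtrsim d^{0.26}$, whereas masking diffusion has a sharp class transition at which $\chi$ stays bounded.

**Keywords.** Diffusion models, data structure, phase transitions, context-free grammars, random fields.

---

A diffusion model can be stopped halfway. One corrupts a datum up to some noise level, runs the backward process from there, and compares the result with the original. Favero's thesis [1, Chapters 4–5], based on [2, 3], turns this experiment into a probe of latent structure. For the Random Hierarchy Model (RHM) [4], a mean-field calculation predicts that the class is lost at a sharp transition, where the correlation length of token changes diverges. The dynamical susceptibility peaks there. Similar peaks are measured in text and images, and the thesis counts them among its main evidence that natural data are hierarchical.

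How does the peak grow with the size of the data? At an ordinary critical point, a diverging length comes with a power-law divergence of the susceptibility. The existing theory cannot tell whether this happens in diffusion, because it replaces the random forward noise by a deterministic loss of confidence in each token, called the $\epsilon$-process. It is also restricted to regular trees. Irregular, ambiguous and mildly context-sensitive grammars are listed as open directions in [1, Chapter 9].

We show that the randomness of the forward noise rules out a power law for all these grammars. Throughout, the backward process is exact, and orders of magnitude refer to noise levels in a fixed compact range that excludes both ends of the diffusion.

**Area law (Theorems 1 and 2).** Up to the factors stated there, the susceptibility is at most the square of the information needed to cut the data recursively into independent parts. For Gaussian diffusion, a second version needs no latent variables and uses only the pointwise mutual information between adjacent blocks.

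**Hierarchical data (Corollaries 3–5).** Grammars of polynomial size have polylogarithmic susceptibility. In the RHM, the average correlation within a subtree of $r$ tokens is at most $1/r$, up to logarithms, whatever the correlation length.

**Examples (Section 5).** On one explicit RHM instance, the $\epsilon$-process has a power-law peak while masking diffusion has bounded susceptibility at its transition. Peaks of the maximal order $d$ occur for error-correcting codes, including one generated by a hidden Markov chain.

## 1 Related work

**Transitions in diffusion models.** The observables studied here were introduced for diffusion in [3]. Kang et al. [5] iterate the forward-backward step and study the ergodicity of the resulting chain. Chen [6] analyzes conditional mutual information in noisy hierarchical models with an exact renormalization, and Garnier-Brun et al. [7] describe a cascade of speciation events in correlated landscapes. Discontinuous transitions along the denoising path are studied in [8], and narrow transition windows for masked random linear systems in [9]. We know of no earlier rigorous bound that excludes a power-law susceptibility at the class transition of the RHM.

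**Overlap concentration.** The number of unchanged tokens is the overlap between a signal and a posterior sample. Its concentration is a classical question in Bayesian inference [10–13]. Those results apply to broad classes of priors, but they average over the strength of a side channel or assume that the limiting free energy is differentiable. They do not give a rate at a prescribed critical point. We assume structure on the prior and, conditionally on the signal, obtain fluctuations of order $\sqrt d$, up to logarithms, at each noise level.

**Random fields.** The underlying idea is due to Imry and Ma [14] and was made rigorous by Aizenman and Wehr [15]: a random field suppresses the effect of a boundary of small free energy. Quantitative versions for lattice systems include [16, 17]. We also use an inequality of Schwartz–Soffer type [18], the finite-size argument of Chayes, Chayes, Fisher and Spencer [19], and the balancing of derivations from arithmetic circuit theory [20]. What we add are comparison estimates that can be iterated through all levels of a hierarchy. They allow hard constraints and need no ferromagnetic monotonicity.

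## 2 Notation and setup

Let $X=(X_1,\dots,X_d)$ have law $P$ on $\mathcal V^d$, with $\mathcal V$ finite. We write $e(x)$ for the concatenated one-hot encoding of $x$. Logarithms are natural, and $C$ denotes an absolute constant that may change between lines.

**Forward-backward experiments.** The forward process produces an observation $Y$ in one of two ways.

- *Gaussian diffusion:* $Y=\sqrt\gamma\,e(X)+Z$, with $Z$ standard Gaussian. In DDPM notation, $\gamma=\bar\alpha/(1-\bar\alpha)$.
- *Masking diffusion:* each token is masked independently with probability $t\in(0,1)$.

The exact backward process returns a sample $\hat X$ from the posterior law of $X$ given $Y$. Set $\sigma_i=\mathbf 1\{\hat X_i\neq X_i\}$ and $N_B=\sum_{i\in B}\sigma_i$ for $B\subseteq[d]$.

**Definition 1 (Dynamical susceptibility).** The correlation function and the susceptibility of a block $B$ are
$$
\mathcal C_{ij}=\mathbb E\operatorname{Cov}(\sigma_i,\sigma_j\mid X),
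\qquad
\chi_B=\frac1{|B|}\sum_{i,j\in B}\mathcal C_{ij}=\frac{\mathbb E\operatorname{Var}(N_B\mid X)}{|B|}.
$$
We drop the subscript when $B=[d]$.

As in [1], the covariance is over the forward noise and the backward trajectory at fixed datum. The normalization in [1] is $\tilde\chi=\sum_{i,j}\mathcal C_{ij}/\sum_i\mathcal C_{ii}$. Corollary 3 covers it for the masked RHM.

**Definition 2 (Hierarchy).** A set of tokens has a hierarchy of depth $0$ if the tokens are independent. It has a hierarchy with *profile* $(K_1,\dots,K_L)$, where $K_\ell\ge2$, if there is a latent variable $U$ with at most $K_L$ values and the following property. Given $U=u$, the tokens split into independent groups, each with a hierarchy of profile $(K_1,\dots,K_{L-1})$. The groups may depend on $u$.

We call $U$ the *top variable*, $L$ the *depth*, and
$$W=\sum_{\ell=1}^L\log K_\ell$$
the *path information*. A block $B$ with such a hierarchy is *screened* if $X_B$ and $X_{B^c}$ are independent given its top variable. This is automatic for $B=[d]$.

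Only the latent variables on one path contribute to $W$, so $W$ can be much smaller than the entropy of the data. Note that $L\log2\le W$.

**Random Hierarchy Model.** The RHM lives on a tree of depth $L$ and branching factor $s\ge2$, so that $d=s^L$. Each level has $v$ symbols, and each non-leaf symbol has $m\ge2$ equally likely rules, which produce distinct $s$-tuples. The root symbol is the class. We treat the rules as fixed and arbitrary.

## 3 An area law for the susceptibility

**Theorem 1 (Area law).** *Let $B$ be a screened block of $n$ tokens whose hierarchy has depth $L\ge1$ and path information $W$.*

*i) Under Gaussian diffusion, for every $\gamma>0$,*
$$\chi_B\le 1+\frac{4(W+3L)^2}{\gamma}.$$

*ii) Under masking diffusion, for every $t\in(0,1)$,*
$$\chi_B\le C\,\frac{LW\,(W+L\log n)}{t^2(1-t)^2}.$$

The constants do not depend on the vocabulary, on the rule probabilities, or on the tokens outside $B$. The proofs are in Appendices A and B.

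The intuition is as follows. At fixed datum, the forward noise acts as a random field on the variables $\sigma_i$. A block of $n$ tokens experiences an effective noise level that fluctuates by $n^{-1/2}$. Revealing a latent variable with $K$ values changes the log-likelihood by about $\log K$ at most. The number of changed tokens behaves as a derivative of the log-likelihood in the noise level, so it moves by about $\sqrt n\log K$ at most. Each level thus adds order $\log K$ to $\sqrt\chi$.

For Gaussian diffusion, the latent variables can be dispensed with. Let $d=2^L$ with $L\ge1$. For a dyadic interval $A$ with halves $A'$ and $A''$, set
$$
\imath_A=\log\frac{P(X_A)}{P(X_{A'})P(X_{A''})},
\qquad
I_\ell=\max_{|A|=2^\ell}\ \big(\mathbb E\,(\imath_A)_+^4\big)^{1/4}.
$$
The mean of $\imath_A$ is the mutual information across the cut, and $I_\ell$ is a fourth-moment version of it.

**Theorem 2 (Area law without latent variables).** *For every law $P$ on $\mathcal V^{2^L}$, under Gaussian diffusion with any $\gamma>0$,*
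$$\chi\le\frac{C}{\min(\gamma,1)}\Big(L^2+\sum_{\ell=1}^L I_\ell\Big)^2.$$

## 4 Consequences for hierarchical data

### 4.1 The Random Hierarchy Model

**Corollary 3 (No power-law divergence).** *Fix $v,m,s$ and a compact range of $\gamma\in(0,\infty)$ or of $t\in(0,1)$. There is a constant $c$ such that, for every depth, every realization of the rules, and every subtree $B$ with $r=s^\ell$ leaves, $\ell\ge1$,*
$$
\frac1{r^2}\sum_{i,j\in B}\mathcal C_{ij}\le
\begin{cases}
c\,\ell^2/r&\text{(Gaussian)},\\
c\,\ell^4/r&\text{(masking)}.
\end{cases}
$$
*In particular, $\chi=O(\log^2d)$ and $\chi=O(\log^4d)$, respectively. Under masking, also $\tilde\chi=O(\log^4d)$.*

*Proof.* Take as top variable the symbol at the root of $B$ together with its rule, and at lower levels take the rules. The block is screened, with profile $(m,\dots,m,vm)$ and $W=\log(vm^\ell)$. Theorem 1 gives the bounds.

For $\tilde\chi$, consider $s$ sibling leaves. With probability $t^s$ they are all masked. They are then redrawn uniformly among the $m$ tuples of their sampled parent, so at least one changes with probability at least $1-1/m$. Moreover, $\mathbb P(\sigma_i=0\mid X)\ge1-t$. Hence
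$$\sum_i\mathcal C_{ii}\ge \frac ds\,(1-t)\,t^s\Big(1-\frac1m\Big).\qquad\square$$

If the block-averaged correlation decays as $r^{-a}$ at a critical point, then $a\ge1$. The correlation length may diverge, but the susceptibility cannot grow as a power of the block size.

### 4.2 Irregular and ambiguous grammars

A *positional grammar* on $[d]$ has finitely many items $\alpha$, each covering a nonempty set $B_\alpha\subseteq[d]$. One start item covers $[d]$. There are $M$ binary rules $\alpha\to\alpha'\alpha''$, each with $B_\alpha=B_{\alpha'}\sqcup B_{\alpha''}$, and items covering one position emit tokens. Rules and emissions have nonnegative weights. A derivation is drawn with probability proportional to the product of its weights. This includes:

- a probabilistic context-free grammar (PCFG) in Chomsky normal form with $K$ nonterminals, conditioned on length $d$. Items are pairs of a nonterminal and an interval, and $M\le K^3d^3$;
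- a hidden Markov chain with $K$ states. Items are pairs of a state and a suffix or a single position, and $M\le K^2d$;
- a fixed multiple context-free grammar with non-erasing binary rules and single-token emissions, a standard mildly context-sensitive formalism. Items carry a bounded number of intervals, and $M=d^{O(1)}$.

Ambiguous grammars and unbalanced derivations are allowed.

**Corollary 4 (Grammar size).** *If $P$ is generated by a positional grammar with $M$ binary rules and $d\ge3$, then*
$$
\chi\le C\,\frac{\log^2d\,\log^2M}{\min(\gamma,1)}\quad\text{(Gaussian)},
\qquad
\chi\le C\,\frac{\log^3d\,\log^2M}{t^2(1-t)^2}\quad\text{(masking)}.
$$

*Proof.* By Lemma C.1, $P$ has a hierarchy with $L=\lceil\log_2d\rceil$ and $W=L\log M$. Apply Theorem 1, using $M\ge d-1$. $\square$

The corollary can be read backward. If $\chi\ge d^\kappa$, with $\kappa>0$, somewhere in a fixed compact noise range, then every positional grammar generating the data has $\log M\gtrsim d^{\kappa/2}/\log^{3/2}d$. A power-law peak would thus show that the data are not generated by any fixed grammar of the kinds above.

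### 4.3 Persistence of low-level features

A second prediction of [1, 2] is that low-level features evolve smoothly through the class transition. At the level of tokens, this follows from small path information.

**Corollary 5 (Persistence).** *For every event $\mathcal A$ of positive probability,*
$$\mathbb E\big[\,|N-\mathbb E[N\mid X]|\ \big|\ \mathcal A\,\big]\le\sqrt{d\chi/\mathbb P(\mathcal A)}.$$
*If $P$ has a hierarchy with path information $W$, then under masking*
$$0\le\frac{\mathrm d}{\mathrm dt}\,\frac{\mathbb EN}{d}\le1+\frac{W}{1-t}.$$

*Proof.* The first bound is Cauchy–Schwarz. The second is Lemma B.1. $\square$

In the RHM, let $\mathcal A$ be the event that the class changes, at a noise level where its probability is bounded below. Conditioning on $\mathcal A$ shifts the number of changed tokens from its mean given $X$ by only $O(\sqrt d\log^2d)$ on average.

## 5 Examples

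### 5.1 A solvable grammar

Take $v=m=9$ and $s=3$. Identify the symbols with $\mathbb F_9$, fix distinct nonzero $c_1,c_2,c_3\in\mathbb F_9$, and use at every level the rules
$$a\ \to\ (a+bc_1,\ a+bc_2,\ a+bc_3),\qquad b\in\mathbb F_9 .$$
The root is uniform. This is iterated Shamir secret sharing [21]. It is a valid instance of the RHM, though not a typical one.

The $\epsilon$-process of [1] gives weight $1-\epsilon+\epsilon/v$ to the original value of each token and $\epsilon/v$ to the others. It therefore draws $\hat X$ with probability proportional to $P(\hat X)z^N$, where here $z=\epsilon/(9-8\epsilon)$.

**Proposition 6 (Two kinds of criticality).** *For this grammar, as $L\to\infty$, the probability of keeping the class tends to $1$ below a threshold and to $1/9$ above it.*

*i) For the $\epsilon$-process the threshold is $\epsilon^*=3/4$, and there $\chi\ge\frac29\,d^{\,\log_3(4/3)}$.*

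*ii) For masking diffusion the threshold is $t^*=1/2$, and there $\chi$ is bounded uniformly in $L$.*

The proof is in Appendix D. The $\epsilon$-process can thus reproduce the existence of the transition and still miss its critical behavior.

The argument of [19] points the same way. Under masking, the probability of keeping the class is the mean of a function $\phi\in[0,1]$ of the mask. Its derivative in $t$ is the covariance of $\phi$ with the number of masked tokens, divided by $t(1-t)$, and so is $O(\sqrt d)$. A transition window of width $d^{-1/\nu}$ then requires $\nu\ge2$. The value $\nu\simeq1.78$ reported in [1] for the $\epsilon$-process cannot be the finite-size exponent of masking diffusion.

### 5.2 Large peaks

**Theorem 7 (The exponent 2 is optimal for masking).** *For all large even $d$, there is a hidden Markov chain of length $d$, over a vocabulary of size $O(d^5)$, with the following properties. It has a hierarchy with $L=\lceil\log_2d\rceil$ and $W=O(\sqrt d\log^2d)$. Under masking, $\chi(1/2)\ge d/20$, while for fixed $t$,*
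$$
\lim_{d\to\infty}\chi(t)=
\begin{cases}0,&t<1/2,\\ t(1-t),&t>1/2.\end{cases}
$$

Hence, for $\eta>0$, no bound of the form $W^{2-\eta}(L\log d)^{O(1)}$ can replace Theorem 1 ii). The latent variables of this model form a chain, and its hierarchy comes only from repeated bisection. Its peak is high because much information crosses each cut.

Peaks of order $d$ also occur for binary data under Gaussian diffusion. This is the familiar discontinuity of decoding, stated in our terms.

**Proposition 8 (Good codes).** *Fix $\rho,\delta>0$. Let $P$ be uniform on a binary linear code with at least $2^{\rho d}$ words and minimum distance at least $\delta d$. For large $d$, there is $\gamma\in[\rho/2,4/\delta]$ at which $\chi\ge\delta^2d/4$.*

Both results are proved in Appendix E.

## 6 Conclusions

For exact Gaussian and masking diffusion, away from the ends of the process, a hierarchy with small path information keeps the susceptibility small. In particular, the RHM and fixed PCFGs have at most polylogarithmic peaks. This is compatible with the peaks measured in [1], but it changes what they show. A peak at one sequence length does not distinguish a tree from a chain, whereas a peak that grows as a power of the length excludes every positional grammar of polynomial size.

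We have not decided whether the susceptibility of a typical RHM is bounded, as in Proposition 6, or grows logarithmically. We also do not know whether the extra factors in the masking bound are necessary. Finally, our results concern changes of discrete tokens under the exact posterior. They do not cover errors of trained denoisers or the image-embedding observable used in [1].

## Appendix A Gaussian diffusion

In Appendices A and B, $U$ is the top variable, $K$ bounds its number of values, $\pi_u=\mathbb P(U=u)$, and $P_u$ is the law of the tokens given $U=u$. We use the seminorm
$$\|\Phi\|_*=\big(\mathbb E\operatorname{Var}(\Phi\mid X,U)\big)^{1/2}\le\|\Phi\|_2 .$$
If $\Phi$ is a function of $(X,Y,\hat X)$, the conditioning on $U$ can be dropped, since $(Y,\hat X)$ is independent of $U$ given $X$. We write $Q=n-N_B$, so that $n\chi_B=\|Q\|_*^2$.

### A.1 A comparison lemma

Define the convex function
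$$F_P(y)=\log\sum_xP(x)\,e^{\sqrt\gamma\langle y,e(x)\rangle}.$$
All encodings have the same norm, so the summands are proportional to the posterior probabilities. Set
$$D=\sum_{i\in B}\langle e(X_i),\nabla_{y_i}\rangle,\qquad\zeta=\sum_{i\in B}\langle e(X_i),Z_i\rangle .$$
Functions of $y$ are evaluated at $Y$. Given $(X,U)$, the operator $D$ differentiates in a fixed direction and $\zeta\sim\mathcal N(0,n)$. Gaussian integration by parts reads
$$\mathbb E[D\Phi\mid X,U]=\mathbb E[\zeta\Phi\mid X,U].\tag{1}$$

Direct differentiation gives
$$DF_P=\sqrt\gamma\;\mathbb E[Q\mid X,Y],\qquad D^2F_P=\gamma\operatorname{Var}(Q\mid X,Y).\tag{2}$$
Let $\theta=\|DF_P\|_*/\sqrt n$. By (1) and Cauchy–Schwarz, $\mathbb ED^2F_P=\mathbb E[\zeta DF_P]\le n\theta$. The law of total variance then yields
$$\chi_B\le(\theta^2+\theta)/\gamma.\tag{3}$$

**Lemma A.1.** *Let $F,F'$ be smooth convex functions with bounded first and second derivatives, where $F'$ may depend on $U$. Let $\lambda=F-F'$ and $\lambda_-=\max(-\lambda,0)$. Then*
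$$
\|DF\|_*\le\|DF'\|_*+\|\lambda\zeta\|_2+\big(\mathbb E[\lambda_-(D^2F+D^2F')]\big)^{1/2}.
$$

*Proof.* Let $G$ be $DF+DF'$ minus its conditional mean given $(X,U)$. Write $a=\|DF\|_*$ and $a'=\|DF'\|_*$. Applying (1) to $\lambda G$ gives
$$a^2-a'^2=\mathbb E[G\,D\lambda]=\mathbb E[\lambda\zeta G]-\mathbb E[\lambda(D^2F+D^2F')].$$
We have $\|G\|_2\le a+a'$, and both second derivatives are nonnegative. Therefore
$$(a-a'-\|\lambda\zeta\|_2)(a+a')\le\mathbb E[\lambda_-(D^2F+D^2F')].$$
If the first factor is positive, it is at most the second, and the claim follows. Otherwise the claim is immediate. $\square$

### A.2 Proof of Theorem 1 i)

Take $F=F_P$ and $F'=F_{P_U}+\log\pi_U$. By Bayes' rule, $\lambda$ is minus the logarithm of the posterior probability of the true value of $U$. In particular $\lambda\ge0$. For $r\ge0$,
$$
\mathbb P(\lambda>\log K+r)=\mathbb E\sum_u\mathbb P(u\mid Y)\,\mathbf 1\{\mathbb P(u\mid Y)<e^{-r}/K\}\le e^{-r}.
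$$
Hence $\mathbb E(\lambda-\log K)_+^4\le24$. Since $\mathbb E\zeta^4=3n^2$, we get $\|\lambda\zeta\|_2\le\sqrt n\,(\log K+72^{1/4})$. Lemma A.1 gives
$$\|DF_P\|_*\le\|DF_{P_U}\|_*+\sqrt n\,(\log K+3).\tag{4}$$

Given $U=u$, the function $F_{P_u}$ is a sum of one term for $B^c$, which $D$ annihilates, and one term for each group in $B$. The noises of different groups are independent given $(X,U)$, so conditional variances add. Thus $\|DF_{P_U}\|_*^2/n$ is a weighted average of the values of $\theta^2$ for the groups, each regarded as a separate system.

For independent tokens, (2) expresses $DF_P$ as a sum of conditionally independent variables in $[0,\sqrt\gamma]$, so $\theta\le\sqrt\gamma/2$. Induction with (4) gives
$$\theta\le\Theta:=\sqrt\gamma/2+W+3L .$$
Since $\Theta\ge1$, (3) yields $\chi_B\le2\Theta^2/\gamma\le1+4(W+3L)^2/\gamma$. $\square$

### A.3 Proof of Theorem 2

Here $U$ is constant. Regard each dyadic interval $A$ as a separate system with its marginal law $P_A$. Let $\theta_\ell$ be the largest value of $\theta$ among intervals of length $n=2^\ell$. As above, $\theta_0\le\sqrt\gamma/2$.

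Take $F=F_{P_A}$ and $F'=F_{P_{A'}}+F_{P_{A''}}-2\log n$. Conditional variances again add, so $\|DF'\|_*\le\sqrt n\,\theta_{\ell-1}$. Moreover $\lambda=\jmath+2\log n$, where $\jmath$ is the pointwise mutual information between $Y_{A'}$ and $Y_{A''}$.

The function $x\mapsto x(\log x)_+^4$ is convex, so data processing gives $\|\jmath_+\|_4\le I_\ell$. Since $\mathbb Ee^{-\jmath}=1$, we also have $\mathbb P(\jmath<-r)\le e^{-r}$. Consequently
$$\|\lambda\|_4\le I_\ell+24^{1/4}+2\log n,\qquad\mathbb E\lambda_-\le n^{-2}.$$
By (2), $D^2F+D^2F'\le\gamma n^2$. Lemma A.1 now gives
$$\theta_\ell\le\theta_{\ell-1}+C(I_\ell+\ell)+\sqrt\gamma\,2^{-\ell/2}.$$
Summing over $\ell$ and applying (3) proves the theorem. $\square$

## Appendix B Masking diffusion

Masking has no analogue of (2), so a different argument is needed. In Lemmas B.1–B.3, the whole system consists of $n$ tokens and has a hierarchy with path information at most $W$. The lemmas also apply to each $P_u$, which has the same profile with a constant top variable.

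Let $p=1-t$, let $R$ be the set of revealed positions, and let $\omega_i=\mathbf 1\{i\in R\}$. Set
$$\mu=\mathbb E[e(X)\mid Y],\qquad S=|\mu|^2=\mathbb E[Q\mid Y].$$
The $i$-th block $\mu_i$ of $\mu$ is the posterior law of $X_i$.

For a function $\phi$ of $R$, write $\partial_i\phi=\phi(R\cup\{i\})-\phi(R\setminus\{i\})$. Then
$$\frac{\mathrm d}{\mathrm dp}\mathbb E\phi=\sum_i\mathbb E\partial_i\phi,\qquad\mathbb E[(\omega_i-p)\phi]=pt\,\mathbb E\partial_i\phi.\tag{5}$$

For $i\ne j$, let $J_{ij}$ be the conditional mutual information $I(X_i;X_j\mid X_{R\setminus\{i,j\}})$, averaged over $R$. Let $J=\sum_{i\ne j}J_{ij}$. Pinsker's inequality gives, for probability vectors $f$ and $g$,
$$|f-g|^2\le\tfrac12|f-g|_1^2\le\mathrm{KL}(f\|g).\tag{6}$$

### B.1 Pair information

**Lemma B.1.** *We have $J\le nW/(pt)$ and $0\le\frac{\mathrm d}{\mathrm dp}\mathbb ES\le n(1+W/p)$.*

*Proof.* By (5), $J=-\frac{\mathrm d^2}{\mathrm dp^2}\mathbb E_RH(X_R)$. For fixed $R$, write
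$$H(X_R)=\sum_u\pi_uH_{P_u}(X_R)+\phi(R),\qquad\phi(R)=I(U;X_R)\in[0,\log K].$$
Applying (5) twice gives $\frac{\mathrm d^2}{\mathrm dp^2}\mathbb E\phi=\mathbb E[\phi\Psi]$, where
$$\Psi=(pt)^{-2}\sum_{i\ne j}(\omega_i-p)(\omega_j-p).$$
This variable has mean zero and second moment $2n(n-1)/(pt)^2$, while $\phi$ has standard deviation at most $\frac12\log K$. Hence
$$J(P)\le\sum_u\pi_uJ(P_u)+\frac{n\log K}{pt}.$$
The quantity $J$ is additive over independent groups and vanishes for independent tokens. Induction proves the first claim.

By (5) and the orthogonality of martingale increments, $\frac{\mathrm d}{\mathrm dp}\mathbb ES$ is the sum over $j$ of the mean squared change in $\mu$ when $j$ is added to $R\setminus\{j\}$. Block $j$ contributes at most $1$. A block $i\neq j$ changes only if it is masked, and by (6) contributes at most $tJ_{ij}$. The total lies in $[0,n+tJ]$. $\square$

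### B.2 Fluctuations at fixed observation

**Lemma B.2.** *We have*
$$\mathbb E\langle\mu,e(X)-\mu\rangle^2\le\frac{n(1+W)}p,\qquad\mathbb E(Q-S)^2\le\frac{3n(1+W)}p.$$

*Proof.* Let $a_i$ be the conditional probability of the true value of $X_i$ given $X_{R\setminus\{i\}}$. It does not depend on $\omega_i$. We have
$$
\langle\mu,e(X)\rangle=|R|+\sum_{i\notin R}a_i=\Big(|R|+\frac tp\sum_{i\in R}a_i\Big)-\frac1p\sum_i(\omega_i-p)a_i .
$$
The term in parentheses is a function of $Y$. The conditional mean given $Y$ minimizes the squared error, so
$$
\mathbb E\langle\mu,e(X)-\mu\rangle^2\le\frac1{p^2}\mathbb E\Big(\sum_i(\omega_i-p)a_i\Big)^2
=\frac tp\sum_i\mathbb Ea_i^2+t^2\sum_{i\ne j}\mathbb E[\partial_ja_i\,\partial_ia_j].
$$
For the equality, condition on $X$ and on all mask variables except $\omega_i,\omega_j$, and use (5). Now $\partial_ja_i$ is one coordinate of the change in the conditional law of $X_i$ when $X_j$ is revealed. By (6), $\mathbb E(\partial_ja_i)^2\le J_{ij}$. The right-hand side is therefore at most $n/p+t^2J$, and Lemma B.1 gives the first claim.

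Given $Y$, the vectors $e(X)$ and $e(\hat X)$ are independent, with mean $\mu$ and a common covariance $\Sigma$. Expanding their inner product $Q$ into orthogonal terms gives
$$\mathbb E(Q-S)^2=\mathbb E\|\Sigma\|_{\mathrm F}^2+2\,\mathbb E\langle\mu,e(X)-\mu\rangle^2 .$$
Each diagonal block of $\Sigma$ has Frobenius norm at most $1$. An off-diagonal block is a joint posterior law minus the product of its marginals, and it vanishes unless both tokens are masked. By (6), $\mathbb E\|\Sigma\|_{\mathrm F}^2\le n+t^2J\le n(1+W)/p$. $\square$

### B.3 Revealing the top variable

Let $\mu^U=\mathbb E[e(X)\mid Y,U]$ and $S^U=|\mu^U|^2$.

**Lemma B.3.** *If the depth is at least $1$, then*
$$\mathbb E(S^U-S)^2\le C\,\frac{nW\log(Kn)}{(pt)^2}.$$

*Proof.* Let $\delta=\mu^U-\mu$ and $\Xi=|\delta|^2$, so that $S^U-S=2\langle\mu,\delta\rangle+\Xi$. Since
$$\langle\mu,\delta\rangle=\mathbb E\big[\langle\mu,e(X)-\mu\rangle\ \big|\ Y,U\big],$$
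Lemma B.2 and Jensen's inequality control the first term. It remains to bound $\mathbb E\Xi^2$.

Give the positions independent uniform reveal times in $[0,1]$, and let $R_a$ be the set revealed by time $a$. Define $\mu_a,\mu_a^U,\delta_a,\Xi_a$ accordingly. Put
$$
h=\frac{pt}{2\sqrt n},\qquad T=[p-h,p+h],\qquad
\mathcal E=\int_T\Xi_a\,\mathrm da,\qquad
\Omega=\sup_{a,b\in T}|\delta_a-\delta_b|^2 .
$$

*Step 1: from one noise level to a window.* Let $w_a(R)=a^{|R|}(1-a)^{n-|R|}$. For $0\le x\le h$,
$$
\frac{w_{p+x}+w_{p-x}}2\ge\sqrt{w_{p+x}w_{p-x}}\ge\Big(1-\frac1{4n}\Big)^{n/2}w_p\ge\frac34w_p .
$$
The function $\Xi$ of $(R,X,U)$ does not depend on the reveal probability. Hence
$$\mathbb E\Xi_p^2\le\frac43\cdot\frac1{2h}\int_T\mathbb E\Xi_a^2\,\mathrm da .$$
For $a,b\in T$ we have $\Xi_a\le2\Xi_b+2\Omega$. Averaging over $b$ gives $\Xi_a\le\mathcal E/h+2\Omega$. Using this for one factor of $\Xi_a^2$, we obtain
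$$\mathbb E\Xi_p^2\le\frac43\Big(\frac{\mathbb E\mathcal E^2}{2h^2}+\frac{\mathbb E[\mathcal E\Omega]}h\Big).\tag{7}$$

*Step 2: the integral has an exponential tail.* The process $(R_a,X_{R_a},U)$ is a finite-state Markov chain. A masked position $j$ is revealed at rate $1/(1-a)$, and shows the symbol $x$ with probability $\mu_j^U(x)$. Let $g_a$ be the posterior probability of the true value of $U$ given the tokens revealed by time $a$. By Bayes' rule, this jump multiplies $g_a$ by $\mu_j^U(x)/\mu_j(x)$. The drift of $g_a^{-1/2}$ is therefore
$$
-\frac{g_a^{-1/2}}{1-a}\sum_{j\notin R_a}\Big(1-\sum_x\sqrt{\mu_j^U(x)\mu_j(x)}\Big)\le-\frac18\,g_a^{-1/2}\,\Xi_a .
$$
Here we used $|f-g|^2\le4|\sqrt f-\sqrt g|^2=8\big(1-\sum_x\sqrt{f(x)g(x)}\big)$ for probability vectors.

It follows that $g_a^{-1/2}\exp\big(\frac18\int_0^a\Xi_b\,\mathrm db\big)$ is a supermartingale on $[0,p+h]$. Its initial mean is $\sum_u\sqrt{\pi_u}\le\sqrt K$, and $g_a\le1$. Thus $\mathbb Ee^{\mathcal E/8}\le\sqrt K$, and
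$$\mathbb P(\mathcal E>4\log K+8r)\le e^{-r}\qquad(r\ge0).\tag{8}$$
In particular, $\mathbb E\mathcal E^2\le C\log^2K$.

*Step 3: the oscillation is small.* Each of $\mu_a$ and $\mu_a^U$ is a martingale in its own filtration. By Doob's inequality and Lemma B.1,
$$
\mathbb E\sup_{a\in T}|\mu_a-\mu_{p-h}|^2\le4\big(\mathbb E|\mu_{p+h}|^2-\mathbb E|\mu_{p-h}|^2\big)\le8hn\Big(1+\frac{2W}p\Big).
$$
The same bound holds for $\mu^U$, by applying it to each $P_u$. Hence $\mathbb E\Omega\le ChnW/p$.

*Step 4: conclusion.* Let $\tau=4\log K+8\log n$. By (8), $\mathbb E(\mathcal E-\tau)_+\le8/n$. Since $\Omega\le8n$,
$$\mathbb E[\mathcal E\Omega]\le\tau\,\mathbb E\Omega+64 .$$
Substituting in (7) gives
$$
\mathbb E\Xi_p^2\le C\Big(\frac{n\log^2K}{(pt)^2}+\frac{nW\log(Kn)}p+\frac{\sqrt n}{pt}\Big).
$$
The claim follows because $\log2\le\log K\le W$. $\square$

### B.4 Proof of Theorem 1 ii)

Let $\theta_\ell$ be the supremum of $\|S\|_*/\sqrt{n'}$ over systems of $n'\le n$ tokens with profile $(K_1,\dots,K_\ell)$. For independent tokens, $S$ is a sum of conditionally independent variables in $[0,1]$, so $\theta_0\le1/2$.

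Given $U$, the quantity $S^U$ is the sum of the quantities $S$ of the groups. Their masks are independent, so $\|S^U\|_*\le\sqrt{n'}\,\theta_{\ell-1}$. The triangle inequality and Lemma B.3 give
$$\theta_\ell\le\theta_{\ell-1}+\frac C{pt}\sqrt{W\log(K_\ell n)}.\tag{9}$$

Now let $B$ be the screened block. Define $S$ and $S^U$ from the posterior marginals of the tokens in $B$, given the entire observation. Conditioning on $Y_{B^c}$ changes the law of $U$, but not the law of $X_B$ given $U$. Lemmas B.2 and B.3 therefore apply conditionally on $Y_{B^c}$. Moreover, $S^U$ depends only on $(U,Y_B)$, so $\|S^U\|_*\le\sqrt n\,\theta_{L-1}$. Using (9),
$$
\sqrt{\chi_B}\le\frac{\|Q-S\|_2+\|S-S^U\|_2+\|S^U\|_*}{\sqrt n}
\le\frac{C\sqrt W}{pt}\sum_{\ell=1}^L\sqrt{\log(K_\ell n)} .
$$
By Cauchy–Schwarz, the last sum is at most $\sqrt{L(W+L\log n)}$. $\square$

## Appendix C Balancing a grammar

The following lemma is a probabilistic form of the depth reduction in [20].

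**Lemma C.1.** *For $d\ge3$, the law generated by a positional grammar with $M$ binary rules has a hierarchy of depth $\lceil\log_2d\rceil$ and profile $(M,\dots,M)$.*

*Proof.* A *frame* consists of a root item and a set of items called holes, which cover disjoint subsets of the root's positions. Its *visible positions* are the remaining positions of the root. A *fragment* with this frame is a partial derivation from the root in which the holes occur as unexpanded leaves and all other leaves emit tokens. If the total weight of these fragments is positive, normalizing it defines a law on the visible tokens.

We claim that, for a frame with $n\le2^L$ visible positions, this law has a hierarchy of depth $L$ and profile $(M,\dots,M)$. For $n\le1$, use constant latent variables.

For $n\ge2$, the nodes of a fragment that cover more than $n/2$ visible positions form a path from the root. The last of them is not a leaf, since a leaf covers at most one visible position. Let $U$ be the rule $\alpha\to\alpha'\alpha''$ used at that node. It takes at most $M$ values.

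Whether $\alpha$ covers more than $n/2$ visible positions while $\alpha'$ and $\alpha''$ do not depends only on the rule and the frame. So, for a possible value $u$, the event $U=u$ says exactly that the rule $u$ occurs in the fragment.

Cut the fragment at that rule. This gives two fragments rooted at $\alpha'$ and $\alpha''$, and an outer fragment with the new hole $\alpha$. The positions of each old hole determine the piece to which it belongs, so the three frames are determined by $u$. Conversely, any three fragments with these frames can be glued together, and their weights multiply with that of $u$. Given $U=u$, the three pieces are therefore independent, each with the law of its frame. Each has at most $n/2$ visible positions, and induction proves the claim.

Apply the claim to the start item with no holes. $\square$

## Appendix D Proof of Proposition 6

The assignments of symbols to all nodes that satisfy the rules form a vector space over $\mathbb F_9$, and the grammar samples this space uniformly. In both processes, the difference between the new and the original assignment thus has a law independent of $X$. We may take the original assignment to be zero. A node has then changed exactly when its symbol is nonzero.

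The zero symbol has one rule with no nonzero child and eight rules with three. A nonzero symbol has three rules with two nonzero children and six rules with three.

**The $\epsilon$-process.** Let $z_\ell$ be the total weight of the subtrees of height $\ell$ with a given nonzero root, divided by that of the subtrees with root zero. Then $z_0=z$ and
$$
z_{\ell+1}=\psi(z_\ell),\qquad
\psi(z)=\frac{3z^2+6z^3}{1+8z^3}=z+\frac{z(1-z)(4z-1)(2z+1)}{1+8z^3}.
$$
The map $\psi$ preserves $[0,1]$, because its denominator exceeds its numerator by $(1-z)^2(1+2z)$. Its iterates tend to $0$ for $z<1/4$ and to $1$ for $z>1/4$. The class is kept with probability $1/(1+8z_L)$. The threshold is therefore $z=1/4$, that is, $\epsilon=3/4$.

At the threshold, $z_\ell=1/4$ at every level. An unchanged node has three changed children with probability $1/9$ and none otherwise, so the mean is $1/3$. A changed node has two with probability $2/3$ and three otherwise, so the mean is $7/3$. The difference between the expected numbers of changed leaves below a changed and an unchanged node thus doubles at each level, and equals $2^L$ at the root. The root changes with probability $2/3$. Hence $\operatorname{Var}N\ge\frac29\,4^L$, which proves i).

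**Masking diffusion.** Call a node *fixed* if the revealed leaves below it force its symbol to be zero. By linearity, if a node is not fixed, all its nine values have equally many compatible subtrees. A node is fixed exactly when at least two of its children are. The probability $t_\ell$ that a node of height $\ell$ is not fixed therefore satisfies
$$t_0=t,\qquad t_{\ell+1}=3t_\ell^2-2t_\ell^3 .$$
The class is kept with probability $1-\frac89t_L$, so the threshold is $1/2$.

At $t=1/2$, give each node one of three types: fixed, not fixed but unchanged, or changed. The types can be generated from the root downward, independently in different subtrees, as follows.

- A fixed node has three fixed children with probability $1/4$, and two otherwise.
- Any other node has no fixed child with probability $1/4$, and one otherwise.
- The rule is then uniform among those that assign zero to the fixed children.

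By the rule counts above, this is a three-type branching process with mean matrix
$$
\mathsf A=\frac1{12}\begin{pmatrix}27&9&0\\9&19&8\\9&1&26\end{pmatrix}.
$$
The vectors $(1,1,1)^\top$ and $(1,-1,-1)^\top$ have eigenvalues $3$ and $3/2$. The trace is $6$, so the third eigenvalue is also $3/2$.

The expected number of changed leaves below a node of height $\ell$ is an entry of $\mathsf A^\ell(0,0,1)^\top$. It therefore varies between types by $O((\ell+1)(3/2)^\ell)$. Expose the type of the root, and then the types of one sibling triple at a time. The martingale increments of $N$ are orthogonal, which gives
$$\operatorname{Var}N\le C\sum_{\ell=0}^L3^{L-\ell}(\ell+1)^2(9/4)^\ell\le C\,3^L.\qquad\square$$

## Appendix E Large peaks

### E.1 Proof of Theorem 7

**Construction.** We use a random band matrix, an ensemble also studied in data structures [22]. Let $d=2k$ and $b=\lceil20\sqrt d\rceil$, and choose a prime $q\in[d^5,2d^5]$. Join row $j\in[k]$ to position $i\in[d]$ if $|i-2j|\le b$. Given coefficients $G_{ji}\in\mathbb F_q$ on these edges, set
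$$X_i=\sum_{j:\,|i-2j|\le b}G_{ji}\,u_j,$$
with $u_1,\dots,u_k$ independent and uniform in $\mathbb F_q$.

The sliding windows $(u_j)_{|i-2j|\le b}$ form a Markov chain in $i$ with at most $q^{b+1}$ states. Lemma C.1 gives
$$W\le\lceil\log_2d\rceil\log(q^{2b+2}d)=O(\sqrt d\log^2d).$$

Call a set of positions *generic* if the corresponding columns of $G$ have rank equal to the size of a largest matching between those positions and the rows. Call $R$ *good* if $R$ and all the sets $R\cup\{i\}$ are generic.

Draw the coefficients independently and uniformly. The minor associated with a matching is a nonzero polynomial of degree at most $k$. By the Schwartz–Zippel bound, a given set fails to be generic with probability at most $k/q$. Sum, over all sizes, the fraction of sets $R$ of that size that are not good. This sum has mean at most $(d+1)^2k/q\le d^{-2}$. Fix $G$ for which it is at most $d^{-2}$. Then, for every $t$, the revealed set is good with probability at least $1-d^{-2}$.

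**Two outcomes.** Consider the following conditions, where $I$ ranges over all intervals of $[d]$:

(a) $|R|\ge k$, and $|R\cap I|\ge|I|/2-b/4$ for all $I$;

(b) $|R|<k$, and $|R\cap I|\le|I|/2+b/4$ for all $I$.

Place row $j$ at the point $2j$, and let $I^+$ be the $b$-neighborhood of $I$ in $[d]$. Either $I^+=[d]$ or $|I^+|\ge|I|+b$. The neighborhood of any set is a disjoint union of sets $I^+$, with the intervals $I$ covering that set. It is thus enough to check Hall's matching condition on intervals.

Under (a), $I^+$ contains at least as many revealed positions as $I$ contains rows. Indeed, it contains at least $k$ of them if $I^+=[d]$, and at least $|I|/2+b/4$ otherwise. All rows can therefore be matched into $R$. If $R$ is good, the revealed tokens determine $u$, and $N=0$.

Under (b), $I^+$ contains at least $|R\cap I|+1$ rows. Indeed, it contains $k$ rows if $I^+=[d]$, and at least $(|I|+b-1)/2$ otherwise. Every set $R\cup\{i\}$ can therefore be matched into the rows. If $R$ is good, each masked token is uniform given the revealed ones. Hence $N=d-|R|>d/2$, except with probability at most $d/q$.

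These statements hold conditionally on every $X$.

**At the peak.** For $t=1/2$, Kolmogorov's maximal inequality gives
$$
\mathbb P\Big(\max_{i\le d}\big|\,|R\cap[i]|-i/2\,\big|>b/8\Big)\le\frac{16d}{b^2}\le0.04 .
$$
Outside this event, both interval conditions hold. Thus each of the events $N=0$ and $N>d/2$ has probability at least $0.46-o(1)$. For large $d$,
$$\operatorname{Var}(N\mid X)\ge(0.46-o(1))^2\,\frac{d^2}4\ge\frac{d^2}{20}.$$

**Away from the peak.** Let $\eta=|t-1/2|>0$. Consider (a) if $t<1/2$ and (b) if $t>1/2$. By Hoeffding's inequality, the condition on a given interval fails with probability at most
$$\exp\big(-2(\eta|I|+b/4)^2/|I|\big)\le e^{-2\eta b}.$$
The condition on $|R|$ fails with probability at most $e^{-2\eta^2d}$. Except with probability $O(d^{-2})$, we therefore have $N=0$ in the first case and $N=d-|R|$ in the second. So $N$ differs from these variables by $O(1)$ in $L^2$, and the two limits follow. $\square$

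### E.2 Proof of Proposition 8

By linearity, $\vartheta=\mathbb P(\hat X=X\mid X)$ does not depend on $X$. It is continuous in $\gamma$.

The Gaussian capacity bound gives $I(X;Y)\le\gamma d/2$. Fano's inequality then yields $\vartheta\rho d\log2\le\gamma d/2+\log2$. Hence $\vartheta<1/2$ at $\gamma=\rho/2$, for large $d$.

The posterior probability of another codeword is at most the square root of its likelihood ratio to $X$. At Hamming distance $r$, this square root has mean $e^{-\gamma r/4}$. Hence $1-\vartheta\le2^de^{-\gamma\delta d/4}$, and $\vartheta>1/2$ at $\gamma=4/\delta$, for large $d$.

At some intermediate $\gamma$ we have $\vartheta=1/2$. There $N=0$ with probability $1/2$ and $N\ge\delta d$ otherwise, so $\chi\ge\delta^2d/4$. $\square$
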